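# Depth and Size of Neural Networks for Cut Selection on Random Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work bounds the number of samples needed to train a neural network that maps an integer program to Chvátal–Gomory (CG) multipliers. We ask how large the network must be before any choice of its weights produces a useful cut, and answer this for Chvátal's random knapsack equations with $n$ variables and large coefficients. For every depth $L$ between a constant and $\log n$, the critical size of a ReLU network is $n^{\Theta(n/L)}$. Networks of this size can output one cut that ends branch-and-bound at the root. Smaller networks leave a tree with $2^{n-o(n)}$ nodes under every variable branching rule, even if they output exponentially many cuts. For linear threshold networks the critical size is $n^{\Theta(n)}$, however deep they are. ReLU networks of polynomial size can succeed, but only with $\Omega(n)$ layers. The lower bounds are unconditional and allow arbitrary real weights.

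## 1 Background and motivation

A learned cut selector can perform badly for two reasons. It may have been trained on too few instances, or the class it comes from may contain no good selector. Cheng, Khalife, Fiedorowicz and Basu [10] control the first source of error for networks that read an integer linear program (ILP) and output the multipliers of one or several CG cuts. Their pseudo-dimension bounds are nearly linear in the number of weights, with an extra factor of the depth for ReLU networks and no such factor for linear threshold (LT) networks. Taken alone, these bounds favor shallow networks and threshold activations.

This paper is about the second source of error. *On a natural distribution of hard ILPs, which architectures can express a cut that shrinks the branch-and-cut tree?* Standard approximation lower bounds do not answer this, for two reasons.

1. There is no prescribed function to approximate. An instance may have a huge number of good multipliers, and the network may output any of them.
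2. A network that misses the best cut might still reduce the tree substantially, or build a strong cut from a sequence of weak ones.

### 1.1 Cut selection for random knapsack problems

Draw $a_1,\dots,a_n$ independently and uniformly from $\{1,\dots,M\}$, and ask whether some subset sums to $\lfloor\frac12\sum_i a_i\rfloor$. This is the equation form of the family introduced by Chvátal [11], from which the benchmark in the experiments of [10] descends. Two groups of results about it are relevant.

1. Chvátal proved that for $M=10^{n/2}$, the optimization form takes exponential time for algorithms that combine branch-and-bound, dynamic programming and simple divisibility tests. Knapsack problems that resist lifted cover inequalities appear in [14, 16].
2. For larger $M$, lattice methods become effective. Furst and Kannan [13] obtain short certificates for $M\ge2^{Cn\log n}$ and a polynomial time algorithm for $M\ge2^{Cn^2}$, where $C$ is a constant. In the latter range, Pataki and Tural [18] use simultaneous Diophantine approximation to find one branching direction that proves infeasibility for almost all right-hand sides.

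**Our approach and results.** Strong cuts thus exist when $M$ is large, and the issue is which networks can find them. For $M\ge 2^{n^2}$ we obtain the following, where $C$ is an absolute constant.

| Selector | Leaves $2^{n-o(n)}$ nodes | Can leave one node |
|---|---|---|
| ReLU network of depth $C\le L\le\log n$ | size $\le n^{0.99n/L}$ | size $n^{Cn/L}$ |
| ReLU network of polynomial size | depth $o(n)$ | polynomial depth |
| LT network of unrestricted depth | size $\le n^{0.99n}$ | size $n^{Cn}$ |
| Any rule that picks $2^{o(n)}$ root tableau cuts | always | never |

A strong cut needs a multiplier $\lambda$ for which almost all the numbers $\lambda a_i$ are close to integers. Such multipliers form tiny, widely separated clusters. As one coefficient $a_i$ varies, a selector with few linear pieces either moves between clusters and is rarely inside one, or stays in one cluster and loses control of $\lambda a_i$. A geometric induction over the rounds of cuts turns this into a bound on the tree size. For the matching upper bound, we find the multiplier one block of coordinates at a time, spending a constant number of layers on each block.

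**Comparison with prior work.**

1. The theory of learning to cut includes sample complexity upper bounds [3, 10] and lower bounds [17], hardness of empirical risk minimization [21], and constructed instances on which local cut scores are misleading [9]. To our knowledge, no earlier work bounds from below the size of a network that reduces the tree size.
2. Counting linear pieces along a line is the usual route to depth separations [1, 22], and exponential depth hierarchies are known for specially constructed targets [20]. Hertrich and Skutella [15] construct ReLU networks that solve knapsack problems. Our tradeoff concerns the running time of a solver on a classical distribution.
3. Several ingredients are borrowed. Rothvoß and Sanità [19] used the poor simultaneous approximability of random vectors to bound Chvátal rank, and tracking points that survive successive rounds of cuts goes back to [12]. Our blockwise search adapts the method of Blum, Kalai and Wasserman [5], and our networks read their input by bit extraction as in [4]. The polynomial-size network adapts the lattice approach of [13, 18].

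The new contributions are the lower bound and the tradeoff that matches it. Section 4 discusses their limitations.

## 2 Formal statement of results

We write $[M]=\{1,\dots,M\}$, and $\|t\|$ for the distance from a real number $t$ to the nearest integer. Logarithms are in base 2. We put $\operatorname{sgn}(t)=1$ for $t\ge0$ and $\operatorname{sgn}(t)=0$ otherwise. Throughout, $n$ is sufficiently large.

### 2.1 Preliminaries

#### 2.1.1 Instances and cuts

**Definition 2.1 (Random knapsack equation).** For $a\in[M]^n$, let $b=\lfloor\frac12\sum_i a_i\rfloor$ and let $I(a)$ be the ILP
$$\max\{a^{\mathsf T}x:\ a^{\mathsf T}x\le b,\ -a^{\mathsf T}x\le -b,\ x\le\mathbf 1,\ x\ge0,\ x\in\mathbb Z^n\}.$$
Its relaxation is $P(a)=\{x\in[0,1]^n:a^{\mathsf T}x=b\}$. Probabilities refer to a uniformly random $a$.

**Definition 2.2 (Selector).** Divide $[k]$ into $r$ nonempty consecutive *rounds*. A *$(k,r)$-selector* $\varphi$ assigns to each $a\in[M]^n$ and each $j\in[k]$ multipliers
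$$u_j^+,u_j^-\in[0,1],\qquad v^j\in[0,1]^n,\qquad u_{jl}\in[0,1],$$
where $l$ ranges over the rounds before that of $j$. With $\mu_j=u_j^+-u_j^-$, the $j$-th CG cut is $(g^j)^{\mathsf T}x\le h_j$, where
$$g^j=\Big\lfloor\mu_ja+v^j+\sum_l u_{jl}g^l\Big\rfloor,\qquad h_j=\Big\lfloor\mu_jb+\mathbf 1^{\mathsf T}v^j+\sum_l u_{jl}h_l\Big\rfloor.$$

The single-cut model of [10] is the case $k=1$, and the sequential model is the case $r=k$. The cuts are added at the root, and then branch-and-bound runs with variable branching. Let $T$ be the smallest possible number of nodes, over all branching and node selection rules. Always $T<2^{n+1}$.

A sequence of selectors, indexed by $n$, **succeeds** if its cuts make the relaxation empty with probability $1-n^{-\Omega(n)}$. The expected tree size is then $1+o(1)$. It **fails** if
$$T\ge2^{\,n-n/\log n-2}\tag{1}$$
with probability $1-2^{-\Omega(n)}$.

#### 2.1.2 Neural networks

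We use the two network classes of [10]. The input is given by the stacking encoder, which lists the entries of the constraint matrix, the right-hand side and the objective. There are $L$ hidden layers of widths $w_1,\dots,w_L$, followed by a linear output layer. The *depth* is $L$ and the *size* is $U=w_1+\dots+w_L$.

- A *ReLU network* has activation $\max\{0,t\}$, and its outputs are clipped to $[0,1]$.
- An *LT network* has activation $\operatorname{sgn}$, and its outputs pass through the sigmoid $1/(1+e^{-t})$.

Our lower bound depends on a network only through the following quantity.

**Definition 2.3 (Resolution).** A *line* is a subset of $[M]^n$ obtained by fixing all coordinates but one. A *run* is a subset of a line on which the free coordinate forms an arithmetic progression with difference 2. The *resolution* of $\varphi$ is the least $Q$ such that every line can be partitioned into at most $Q$ runs on each of which $\varphi$ is affine.

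The difference 2 makes $b$ affine on each run. Every selector has resolution at most $M$.

### 2.2 Our results

The first result says that a selector of low resolution saves only a subexponential factor over complete enumeration.

**Theorem 2.4.** Fix $\alpha\in(0,1)$ and $\beta\in[0,\frac13)$ with $\alpha+\beta<1$. There is $c>0$ such that the following holds for all $M\ge3^n$. If a $(k,r)$-selector has resolution at most $n^{\alpha n}$ and
$$r\le n^\beta,\qquad r^2\log(k+1)\le cn,\tag{2}$$
then (1) holds with probability at least $1-2^{-cn}$.

Condition (2) allows $2^{\Omega(n)}$ cuts in one round, or polynomially many cuts in each of $n^\beta$ rounds. The theorem also holds for the optimization form, in which the constraint $-a^{\mathsf T}x\le-b$ is dropped (see Lemma A.4). In the other direction, one cut is enough.

**Theorem 2.5.** There is an absolute constant $C$ such that each of the following classes contains a single-cut selector that succeeds.

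1. For $M\ge n^{6n}$ and $C\le L\le\log n$: ReLU networks of depth at most $L$ and size at most $n^{Cn/L}$.
2. For $M\ge n^{6n}$: LT networks of depth at most $C$ and size at most $n^{Cn}$.
3. For $M\ge2^{n^2}$: ReLU networks of size at most $n^C$.

## 3 Application to models of cut selection

### 3.1 Networks that generate CG cuts

**Lemma 3.1.** An LT network has resolution at most $2(w_1+1)$. A ReLU network with $\ell$ outputs has resolution at most $2(2\ell+1)\prod_{t=1}^L(w_t+1)$.

Combined with Theorems 2.4 and 2.5, this gives the tradeoff.

**Proposition 3.2.** Let $\alpha,\beta$ be as in Theorem 2.4, let $M\ge3^n$, and assume (2) with $c>0$ small enough. An LT network fails if $w_1\le n^{\alpha n}$, and a ReLU network fails if $(U+1)^L\le n^{\alpha n}$. Consequently:

1. For $M\ge n^{6n}$ and $C\le L\le\log n$, the smallest successful ReLU network of depth at most $L$ has size $n^{\Theta(n/L)}$.
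2. For $M\ge n^{6n}$, the smallest successful LT network has size $n^{\Theta(n)}$.
3. For $M\ge2^{n^2}$, successful ReLU networks of polynomial size exist, and all of them have depth $\Omega(n)$.

### 3.2 Cuts from the simplex tableau

The policies in Sections 3.3 and 3.4 of [10] choose from a finite pool of cuts, such as those read from the tableau. With the tableau pool, the quality of the choice is irrelevant on our instances.

**Proposition 3.3.** There is $c>0$ such that, for $M\ge3^n$, every rule that adds at most $2^{cn}$ Gomory fractional or Gomory mixed-integer cuts from tableau rows of $P(a)$ fails. The rows may come from different bases.

### 3.3 Unrestricted selectors

Since the resolution never exceeds $M$, Theorem 2.4 also applies to the best possible choice of cuts when $M$ is moderate. This gives a sharp threshold.

**Proposition 3.4.** Fix $\alpha>0$.

1. If $\alpha<1$ and $3^n\le M\le n^{\alpha n}$, every selector satisfying (2), with $\beta,c$ as in Theorem 2.4, fails.
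2. If $\alpha>1$ and $M\ge n^{\alpha n}$, some single-cut selector succeeds.

Part 1 covers Chvátal's choice $M=10^{n/2}$. Part 2 shows that Theorem 2.4 does not extend to any $\alpha>1$.

### 3.4 Learnability of the deep selector

Although the ReLU bound of [10] grows with the depth, it remains polynomial for the deep network of Theorem 2.5.

**Proposition 3.5.** Let $M=2^{n^2}$, and give a cut the score 0 if it makes the relaxation empty and 1 otherwise. For the architecture of Theorem 2.5(3), $\operatorname{poly}(n,1/\varepsilon,\log(1/\delta))$ samples ensure, with probability $1-\delta$, that every empirical risk minimizer has expected score at most $\varepsilon+n^{-\Omega(n)}$.

## 4 Discussions and open questions

Our tradeoff determines the logarithm of the critical size up to a constant factor for $C\le L\le\log n$. We do not know the critical size at larger depths. In particular, the least depth that permits polynomial size lies somewhere between $\Omega(n)$ and the polynomial depth of lattice reduction. We also do not know whether many more than $n^{1/3}$ rounds of cuts can compensate for a shallow network.

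The separations use large coefficients and the stacking encoder. If an encoder supplies the binary digits of the data, the resolution argument no longer applies, and the proof of Theorem 2.5(3) gives a polynomial-size threshold circuit for the digits of a good multiplier. This supports the suggestion in [10] that the encoder deserves attention. Finally, we have not addressed how to find good weights efficiently.

## A Auxiliary lemmas

Given $\alpha,\beta$ as in Theorem 2.4, fix constants $\epsilon,\kappa,\alpha'$ with
$$\max\{\alpha,2\beta\}<\epsilon<1-\beta,\qquad 0<\kappa\le\tfrac1{10},\qquad\alpha<\alpha'<\epsilon(1-\kappa).$$
Fix $\nu\in(0,\kappa/2]$ whose binary entropy is at most $\kappa/4$. Put
$$\eta=n^{-\epsilon},\quad\rho=30\eta,\quad H=n^{\alpha'n},\quad s_0=\lceil(1-\kappa)n\rceil,\quad s=\lceil n/\log n\rceil.$$

**Lemma A.1.** Let $0<\tau<\frac18$, $\lambda\in\mathbb R\setminus\mathbb Z$ and $\phi\in\mathbb R$. Among $N$ consecutive integers $t$, at most $N/2+\tau/\|\lambda\|+1/2$ satisfy $\|\lambda t+\phi\|\le\tau$.

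*Proof.* Let $h=\lfloor2\tau/\|\lambda\|\rfloor+1$. Then $2\tau<h\|\lambda\|\le2\tau+\frac12<1-2\tau$, so $\|h\lambda\|>2\tau$. The set of solutions and its translate by $h$ are therefore disjoint subsets of $N+h$ consecutive integers. ∎

Call $S\subseteq[n]$ *rigid* if no real $\lambda$ with $\rho\le M\|\lambda\|\le H$ satisfies $\|\lambda a_i\|\le2\eta$ for all $i\in S$. This property depends only on $(a_i)_{i\in S}$.

**Lemma A.2.** Let $M\ge3^n$. With probability $1-2^{-\Omega(n)}$ the vector $a$ is *typical*, meaning that:

- (T1) $I(a)$ is infeasible.
- (T2) At least $n/3$ of the $a_i$ are odd, and $\sum_i a_i\ge nM/6$.
- (T3) Any $s$ of the $a_i$ sum to at least $4\sqrt nM$.
- (T4) Every set of size $s_0$ is rigid. Hence, if $\rho\le M\|\lambda\|\le H$, more than $\kappa n$ indices satisfy $\|\lambda a_i\|>2\eta$.

*Proof.* A fixed $x\in\{0,1\}^n$ is feasible only if $\sum_i(2x_i-1)a_i\in\{0,-1\}$. This has probability at most $2/M$, which gives (T1). Hoeffding's inequality gives (T2).

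The probability that at least $s/2$ of the $a_i$ are at most $Mn^{-1/4}$ is at most $\binom n{\lceil s/2\rceil}n^{-s/8}\le2^{o(n)-n/8}$. Outside this event, any $s$ of them sum to at least $sMn^{-1/4}/2\ge4\sqrt nM$. This gives (T3).

For (T4) we may assume $\lambda\in[0,\frac12]$. Round $\lambda$ down to a multiple $\lambda'$ of $\eta/M$. Then $M\lambda'\ge\rho$, there are at most $H/\eta$ possible values of $\lambda'$, and $\|\lambda a_i\|\le2\eta$ implies $\|\lambda'a_i\|\le3\eta$. By Dirichlet's theorem there are coprime $p,q$ with $1\le q\le M$ and $|\lambda'-p/q|\le1/(qM)$.

Suppose $q\ge n$. The inequality $\|\lambda'a_i\|\le3\eta$ implies $\|pa_i/q\|\le3\eta+1/q$. This confines $a_i$ to at most $6\eta q+3$ classes modulo $q$, each of probability at most $2/q$. So the inequality has probability at most $18\eta$. The probability that it holds for $s_0$ indices, for some such $\lambda'$, is at most $(H/\eta)2^n(18\eta)^{s_0}=n^{-\Omega(n)}$.

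Only $O(n^2/\eta)$ values of $\lambda'$ have $q<n$. For each of them, Lemma A.1 gives
$$\Pr[\|\lambda'a_i\|\le3\eta]\le\tfrac12+\tfrac{3\eta}{\rho}+\tfrac1{2M}\le\tfrac23.$$
Since $s_0\ge0.9n$, Hoeffding's inequality finishes the proof. ∎

The next lemma is the main step of the lower bound. It extends (T4) to multipliers of any magnitude, provided they depend on $a$ in a simple way.

**Lemma A.3.** Let $R\ge1$ and $\lambda:[M]^n\to[-R,R]$. Suppose every line can be partitioned into at most $Q$ runs, on each of which $\lambda$ is monotone and either convex or concave. Consider the event that $a$ is typical, $M\|\lambda(a)\|\ge\rho$, and fewer than $\nu n$ indices satisfy $\|\lambda(a)a_i\|>\eta$. Its probability is at most
$$2^{1-\kappa n/4}+10\cdot2^nQR/H.$$

*Proof.* We first show that the event forces $M\|2\lambda(a)\|>H$. If $\rho\le M\|2\lambda(a)\|\le H$, then (T4), applied to $2\lambda(a)$, gives more than $\kappa n$ indices with $\|\lambda(a)a_i\|>\eta$. If $M\|2\lambda(a)\|<\rho$, then $\lambda(a)$ is within $\rho/(2M)$ of a multiple of $\frac12$. That multiple is not an integer, since $M\|\lambda(a)\|\ge\rho$. So $\|\lambda(a)a_i\|>\eta$ for every odd $a_i$, and (T2) excludes this case. In particular, we may assume $M\ge2H$.

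Fix $S_0\subseteq[n]$ of size $s_0$. For $S\supseteq S_0$, let $\mathcal E(S)$ be the event that $S_0$ is rigid and $\lambda(a)$ belongs to
$$\Lambda=\{y\in[-R,R]:\ M\|2y\|>H,\ \ \|ya_j\|\le\eta\text{ for all }j\in S\}.$$
We claim that, for $i\notin S$,
$$\Pr\mathcal E(S\cup\{i\})\le\tfrac12\Pr\mathcal E(S)+5QR/H.\tag{3}$$
To prove this, fix a line in direction $i$ on which $S_0$ is rigid. The set $\Lambda$ is the same at all points of this line.

*The structure of $\Lambda$.* If $y,y'\in\Lambda$, then $\|(y-y')a_j\|\le2\eta$ for all $j\in S_0$. By rigidity and $H/M\le\frac12$, either $|y-y'|<\rho/M$ or $|y-y'|>H/M$. So $\Lambda$ splits into at most $3RM/H$ clusters of diameter at most $\rho/M$, and points of different clusters are more than $H/M$ apart.

Each cluster is an interval. Indeed, for $y,y'$ in one cluster and $j\in S$, the numbers $ya_j$ and $y'a_j$ are within $\eta$ of the same integer. Moreover, the excluded set $\{y:M\|2y\|\le H\}$ is a union of intervals of length $H/M$, none of which fits between $y$ and $y'$.

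*Counting on one run.* Traverse one of the $Q$ runs in the direction in which the absolute increments of $\lambda$ are nondecreasing. The points where $\lambda\in\Lambda$ form blocks $J_1,\dots,J_p$ of consecutive points, one for each cluster visited.

Suppose $q\ge2$ and $|J_q|\ge2$. The first absolute increment inside $J_q$ is at most $\rho/(M(|J_q|-1))$, and so is every earlier one. Since $\rho\le1$, passing from $J_{q-1}$ to $J_q$ takes at least $H(|J_q|-1)$ steps. The run has at most $M$ steps, so
$$\sum_{q\ge2}|J_q|\le p+M/H\le4RM/H.$$

Let $y_0$ be a point of the cluster visited by $J_1$. On $J_1$, the inequality $\|\lambda(a)a_i\|\le\eta$ implies $\|y_0a_i\|\le\eta+\rho$. Here $a_i$ moves in steps of 2, and $\|2y_0\|>H/M$. By Lemma A.1, at most $|J_1|/2+M/H$ points of $J_1$ satisfy the inequality.

Thus the number of points of the run in $\mathcal E(S\cup\{i\})$ is at most half the number in $\mathcal E(S)$, plus $5RM/H$. Summing over runs and averaging over lines proves (3).

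*Conclusion.* Iterating (3) gives $\Pr\mathcal E(S)\le2^{s_0-|S|}+10QR/H$. The event in the lemma implies $\mathcal E(S)$ for some $S$ of size $n-\lfloor\nu n\rfloor$, with $S_0$ taken to be its first $s_0$ elements. There are at most $2^{\kappa n/4}$ such sets, and $|S|-s_0\ge\kappa n/2-1$. A union bound completes the proof. ∎

**Lemma A.4.** Let $a$ be typical. Consider at most $2^{\nu n/100}$ pairs $(S_j,z^j)$, with $S_j\subseteq[n]$, $|S_j|\ge\nu n/4$ and $z^j\in\{0,1\}^n$. Put
$$\Delta_j(x)=\sum_{i\in S_j}|x_i-z_i^j|.$$
Suppose the cuts added at the root are satisfied by every $x\in P(a)$ that has $\Delta_j(x)\ge\nu n/16$ for all $j$. Then (1) holds, both for $I(a)$ and for its optimization form.

*Proof.* Identify nodes with faces of the cube. A node that contains a point of $P(a)$ satisfying all cuts has LP value $b$. By (T1), no integer solution has this value, so the node is not a leaf.

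Truncate the tree at depth $n-s$, and extend its shallower leaves to that depth by arbitrary branching. This gives $2^{n-s}$ faces of dimension $s$ that partition the vertices of the cube. It suffices to show that half of them contain a point of $P(a)$ satisfying all cuts, because each such face is a node of the original tree.

Let $z$ be a uniformly random vertex, and let $\bar z$ be the center of its face. The variable $a^{\mathsf T}\bar z$ is a conditional expectation of $a^{\mathsf T}z$, so it has mean $\frac12\sum_i a_i$ and variance at most $nM^2/4$. By Chebyshev's inequality, at least three quarters of the faces have $|a^{\mathsf T}\bar z-b|\le\sqrt nM+\frac12$. By (T3), these faces meet $P(a)$.

By Hoeffding's inequality, $\Pr[\Delta_j(z)<|S_j|/3]\le e^{-\nu n/72}$. So at least three quarters of the faces contain a vertex with $\Delta_j\ge\nu n/12$ for all $j$. Every point of such a face has $\Delta_j\ge\nu n/12-s\ge\nu n/16$. At least half of the faces have both properties. ∎

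The remaining lemmas serve the upper bounds. Let $d=n+1$ and $\omega=(\omega_0,\dots,\omega_n)=(0,\frac12,0,\dots,0)$.

**Lemma A.5.** Suppose $|\theta|\le\delta_0$ and $\|\theta a_i-\omega_i\|\le\delta_i$ for $i\in[n]$, where $\sum_{i=0}^n\delta_i\le\frac17$. Then the cut with multipliers $u^\pm=\frac12\pm\theta$ and $v_i=2\delta_i$ is violated by every point of $P(a)$.

*Proof.* Write $2\theta a=g+e$ with $g\in\mathbb Z^n$ and $|e_i|\le2\delta_i$. Since $0\le e_i+v_i<1$, the cut has coefficient vector $g$.

The number $2\theta b$ equals $\theta\sum_i a_i$ or $\theta\sum_i a_i-\theta$, so its fractional part lies in $[\frac5{14},\frac9{14}]$. As $\sum_i v_i\le\frac4{14}$, the right-hand side of the cut is $\lfloor2\theta b\rfloor$. But every $x\in P(a)$ has $g^{\mathsf T}x=2\theta b-e^{\mathsf T}x\ge\lfloor2\theta b\rfloor+\frac1{14}$. ∎

For a positive integer $K$, call $f\in\mathbb Z^d$ *$K$-independent* if $z^{\mathsf T}f\ne0$ for every nonzero $z\in\{-K,\dots,K\}^d$. The following quantitative form of Kronecker's theorem is known [7, 8]. We include its short proof.

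**Lemma A.6.** If $f$ is $K$-independent, then for each $y\in\mathbb R^d$ there is $\theta\in[-\frac12,\frac12]$ with $\sum_i\|\theta f_i-y_i\|^2\le d/K^2$.

*Proof.* For $0\le p\le K+1$, let $c_p$ be proportional to $\sin\frac{\pi p}{K+1}$, with $\sum_p c_p^2=1$. Put $\psi(t)=|\sum_{p=1}^Kc_pe^{2\pi\mathrm ipt}|^2$. Both $\psi(t)$ and $4\sin^2(\pi t)\psi(t)$ are trigonometric polynomials of degree at most $K$. Their constant terms are 1 and
$$\sum_{p=1}^{K+1}(c_p-c_{p-1})^2=2-2\cos\tfrac\pi{K+1}\le16/K^2.$$
By $K$-independence, a product of such polynomials, one in each variable $\theta f_i-y_i$, integrates over $[-\frac12,\frac12]$ to the product of the constant terms. Thus $\prod_i\psi(\theta f_i-y_i)$ is a probability density. Since $4\sin^2(\pi t)\ge16\|t\|^2$, each $\|\theta f_i-y_i\|^2$ has mean at most $1/K^2$ under this density. ∎

**Lemma A.7 ([2], [6]).**

1. Given a rational basis of a lattice in $\mathbb R^d$ and a rational target, one can find in polynomial time a lattice point whose Euclidean distance to the target is at most $2^{d/2}$ times the minimum.
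2. Addition, subtraction and multiplication of two binary integers have threshold circuits of constant depth and polynomial size, with integer weights.

## B Proofs of main results

### Proof of Theorem 2.4

**Step 1: effective multipliers.** We track the multiple of the knapsack equation that each cut contains. Define recursively
$$\tilde\lambda_j=\mu_j+\sum_l u_{jl}\lambda_l.$$
If $M\|\tilde\lambda_j\|<\rho$, let $\lambda_j$ be the integer nearest to $\tilde\lambda_j$. Otherwise let $\lambda_j=\tilde\lambda_j$. By induction on the rounds, all these numbers have absolute value at most $R=(k+1)^r$.

Take a run on which the selector is affine. We claim that it splits into at most $(13Rrk)^t$ runs on which every $\lambda_j$ from the first $t$ rounds is a polynomial of degree at most $t$ in the free coordinate.

Suppose this holds for $t-1$. On each resulting run, every $\tilde\lambda_j$ of round $t$ is a polynomial of degree at most $t$. The rounding rule changes only at the values $z\pm\rho/M$ with $z\in\mathbb Z\cap[-R,R]$, and there are at most $6R$ of these. The nonconstant polynomials attain these values at no more than $6Rrk$ real points in total. These points and the open intervals they determine give at most $13Rrk$ pieces. On each piece, every $\lambda_j$ of round $t$ is constant or equal to $\tilde\lambda_j$. This proves the claim.

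For a given $j$, split once more at the zeros of the first and second derivatives of $\lambda_j$. Then Lemma A.3 applies to $\lambda_j$ with
$$Q\le n^{\alpha n}\cdot2r(13Rrk)^r.$$
By (2) and $r\le k$, we have $QR\le n^{\alpha n}2^{O(n)}$, and hence $2^nQR/H=n^{-\Omega(n)}$. Apply Lemma A.2 and take a union bound over the $k\le2^{cn}$ cuts. For $c\le\nu/100$ small enough, with probability at least $1-2^{-cn}$, the vector $a$ is typical and
$$\text{for every }j,\text{ either }\lambda_j\in\mathbb Z\text{ or }\|\lambda_ja_i\|>\eta\text{ for at least }\nu n\text{ indices }i.\tag{4}$$
Fix such an $a$ for the rest of the proof.

**Step 2: residual inequalities.** Define the affine function
$$E_j(y)=(g^j)^{\mathsf T}y-h_j-\lambda_j(a^{\mathsf T}y-b),$$
whose gradient is $e^j=g^j-\lambda_ja$. On $P(a)$, cut $j$ is equivalent to $E_j\le0$. For $y\ge0$, Definition 2.2 gives
$$E_j(y)<1+(\tilde\lambda_j-\lambda_j)(a^{\mathsf T}y-b)+(v^j)^{\mathsf T}(y-\mathbf 1)+\sum_l u_{jl}E_l(y).\tag{5}$$

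Let $S_j=\{i:|e^j_i|>\eta\}$, let $z^j$ be a vertex that maximizes $E_j$ over the cube, and define $\Delta_j$ as in Lemma A.4. If $\lambda_j\notin\mathbb Z$, then $|S_j|\ge\nu n$ by (4). If $\lambda_j\in\mathbb Z$, then $E_j$ has integer coefficients and $S_j$ is the support of $e^j$.

Put $\tau_t=\nu n(2r-t)/(4r)$, which decreases from $\tau_0=\nu n/2$ to $\tau_r=\nu n/4$. Call a cut $j$ of round $t$ *sparse* if $|S_j|\le\tau_t$, and *dense* otherwise. Sparse cuts have $\lambda_j\in\mathbb Z$. Call $x\in P(a)$ *$t$-safe* if every dense cut $j$ in the first $t$ rounds satisfies
$$\Delta_j(x)\ge\begin{cases}\nu n/16,&\lambda_j\notin\mathbb Z,\\ \nu n/(16r),&\lambda_j\in\mathbb Z.\end{cases}$$
The shrinking cubes
$$C_t(x)=\tfrac tr\,x+\big(1-\tfrac tr\big)[0,1]^n,\qquad 0\le t\le r,$$
are nested, and they all contain $x$.

**Step 3: safe points survive.** We prove the following by induction on $t$:

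> If $x$ is $t$-safe, then $E_j\le0$ on $C_t(x)$ for every cut $j$ in the first $t$ rounds.

The case $t=0$ is vacuous. Since $C_t(x)\subseteq C_{t-1}(x)$, only cuts $j$ of round $t$ need to be considered.

*Suppose $j$ is sparse.* Let $x'$ agree with $z^j$ on $S_j$ and take a common value $\xi$ elsewhere, chosen so that $a^{\mathsf T}x'=b$. Since $|S_j|\le n/40$, property (T2) gives
$$|\xi-\tfrac12|\le\frac{nM/80+1/2}{nM/6-nM/40}\le\tfrac14.$$
So $x'\in P(a)$. Let $l$ be a dense cut from an earlier round. The set $S_l\setminus S_j$ has at least $\nu n/2$ elements if $\lambda_l\notin\mathbb Z$, and at least $\tau_{t-1}-\tau_t=\nu n/(4r)$ otherwise. Each contributes at least $\frac14$ to $\Delta_l(x')$. Hence $x'$ is $(t-1)$-safe.

By the induction hypothesis and (5), $E_j(x')<1$. But $E_j(x')=E_j(z^j)$ is an integer, and it is the maximum of $E_j$ over the cube. So $E_j\le0$ on the whole cube.

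*Suppose $j$ is dense,* and let $x$ be $t$-safe. By the induction hypothesis and (5), the maximum of $E_j$ on $C_{t-1}(x)$ is at most 1 if $\lambda_j\notin\mathbb Z$, and at most $1+\rho n$ if $\lambda_j\in\mathbb Z$. Passing to $C_t(x)$ lowers this maximum by exactly
$$\frac1r\sum_i|e^j_i|\,|x_i-z^j_i|.$$
If $\lambda_j\notin\mathbb Z$, this is at least $\eta\nu n/(16r)\ge1$, because $\epsilon+\beta<1$. If $\lambda_j\in\mathbb Z$, it is at least $\nu n/(16r^2)\ge1+\rho n$, because $2\beta<\epsilon<1$. This completes the induction.

**Step 4: conclusion.** Every $x\in P(a)$ with $\Delta_j(x)\ge\nu n/16$ for all dense $j$ is $r$-safe, and so satisfies all the cuts. Lemma A.4, applied to the pairs $(S_j,z^j)$ of the dense cuts, gives (1). ∎

### Proof of Theorem 2.5

**Step 1: a finite search problem.** For parts 1 and 2, put $K=n^4$. For part 3, put $K=\lceil2^{2n/3}\rceil$. In each case $Z=(2K+1)^dn^n$ is at most $M$. Choose powers of two $G,D$ with $Z\le M/G<2Z$ and $2ZK\le D<4ZK$. Let
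$$f=(f_0,\dots,f_n)=(1,\lfloor a_1/G\rfloor,\dots,\lfloor a_n/G\rfloor).$$
For $i\ge1$, the entry $f_i$ is less than $2Z$ and takes each value with probability at most $1/Z$. By a union bound over the possible relations, $f$ is $K$-independent with probability at least $1-n^{-n}$.

In that case, round the number $\theta$ of Lemma A.6 to a multiple of $1/D$. This shows that
$$\text{every point of }\mathbb R^d/\mathbb Z^d\text{ is within distance }\zeta=2\sqrt d/K\text{ of some }qf/D,\quad q\in\mathbb Z_D.\tag{6}$$

Let $\delta=1/(21n)$. Call $q\in\mathbb Z_D$ *good* if $\|qf_i/D-\omega_i\|\le\delta$ for $0\le i\le n$. Represent a good $q$ in $[-D/2,D/2)$ and put $\theta=q/(DG)$. Then $|\theta|G\le\delta$, and therefore $\|\theta a_i-\omega_i\|\le2\delta$ for $i\in[n]$. By Lemma A.5, the multipliers
$$u^\pm=\tfrac12\pm\frac q{DG},\qquad v=4\delta\mathbf 1\tag{7}$$
make the relaxation empty. They all lie in $(0,1)$. It remains to compute a good $q$.

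**Step 2: reading the bits of $f$.** Given $t\ge1$, let $V$ be the least power of two with $V^t\ge2Z$. For each $i$, start with $y=a_i$ and process $h=t-1,\dots,0$. One layer computes the indicators $\operatorname{sgn}(y-pGV^h)$ for $p\in[V-1]$, using the identity
$$\operatorname{sgn}(z)=\operatorname{ReLU}(z+1)-\operatorname{ReLU}(z)\qquad(z\in\mathbb Z).\tag{8}$$
The digit $\lfloor y/(GV^h)\rfloor$ and its bits are affine functions of these indicators. The next value of $y$ is obtained by subtracting $GV^h$ times the digit. Nonnegative values pass through ReLU neurons unchanged. So $t$ layers of width $O(n(V+\log Z))$ produce all the bits of $f$.

**Step 3: blockwise search.** Here $K=n^4$ and $1\le t\le\log n$. Partition the $d$ coordinates into blocks $B_1,\dots,B_t$ of size at most $m=\lceil d/t\rceil$. Let $\Gamma$ be a power of two in $[21n^2,42n^2)$. A *$j$-cell* is a product of intervals $[p/\Gamma,(p+1)/\Gamma)$ over the coordinates in $B_j$. The *position* of $q\in\mathbb Z_D$ is $qf/D$ modulo 1.

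Draw lists $A_1,\dots,A_t$, each of $N=n^2\Gamma^m$ independent uniform elements of $\mathbb Z_D$. Keep one more element $q^*$, initially 0, whose position is defined to be $q^*f/D-\omega$. For $j=1,\dots,t$, perform the following stage:

> Replace $q^*$, and each element of $A_{j+1},\dots,A_t$, by itself minus the first element of $A_j$ whose position lies in the same $j$-cell. If there is no such element, make no change.

Call stage $j$ *complete* if the list $A_j$, as it stands at that stage, meets every $j$-cell. Suppose the first $j$ stages are complete. Then, after stage $j$, every updated position is within $2^{j-1}/\Gamma$ of zero in each coordinate of $B_1\cup\dots\cup B_j$. Indeed, a stage leaves an error below $1/\Gamma$ on its own block and at most doubles the bound on earlier blocks. Since $2^{t-1}/\Gamma\le\delta$, the final $q^*$ is good if all stages are complete.

Fix a $K$-independent $f$, and let $\xi$ be the position of a uniform element of $\mathbb Z_D$. Let $X$ be a box in the torus that has side $1/\Gamma$ in some coordinates and is unrestricted in the others. We claim that
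$$\Pr[\xi\in X]\ge\tfrac12\operatorname{vol}X.\tag{9}$$
Shorten each restricted side by $\zeta$ at both ends to get a box $X'$. By averaging, some translate $X'+y$ contains $\xi$ with probability at least $\operatorname{vol}X'$. By (6) there is a position $y'$ within $\zeta$ of $y$, and then $X'+y-y'\subseteq X$. Since $\xi-y'$ has the same law as $\xi$, we get $\Pr[\xi\in X]\ge(1-2\zeta\Gamma)^d\operatorname{vol}X$. This proves (9), because $d\zeta\Gamma=O(n^{-1/2})$.

Now condition on $A_1,\dots,A_{j-1}$, and assume that their stages are complete. Prescribe a cell for each of the stages $1,\dots,j$. This determines which elements are subtracted in stages $1,\dots,j-1$. An element of $A_j$ therefore visits the prescribed cells exactly when its initial position lies in a certain box of volume $\Gamma^{-|B_1|-\dots-|B_j|}$.

Apply (9) and sum over the choices of the first $j-1$ cells. Each element of $A_j$ reaches a given $j$-cell with probability at least $\frac12\Gamma^{-m}$, independently of the other elements. Hence all stages are complete except with probability $t\Gamma^me^{-n^2/2}\le n^{-n}$. By averaging, we can fix the initial lists so that the final $q^*$ is good with probability at least $1-2n^{-n}$ over $a$.

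**Step 4: the networks.** Since $D$ and $\Gamma$ are powers of two, the cell of an element is given by the leading bits of the numbers $qf_i\bmod D$, after subtracting $D\omega_i$ in the case of $q^*$. Comparing cells and selecting the first match takes a constant number of layers of AND, OR and NOT gates of unbounded fan-in. By Lemma A.7(2), each stage is a threshold circuit of constant depth and size $N^2n^{O(1)}=n^{O(n/t)}$.

*Part 1.* Combine these circuits with Step 2, replacing threshold gates by means of (8). The multipliers (7) are linear in the bits of $q^*$ and a constant neuron, and clipping does not change them. The resulting network has depth at most $C_0t$, for an absolute constant $C_0$, and size $n^{O(n/t)}$. Take $t=\lfloor L/C_0\rfloor$.

*Part 2.* Take $t=1$. Step 2 then needs only one layer of threshold gates, since no remainder is passed on. After the search, add a layer with one indicator for each of the $D=n^{O(n)}$ values of $q^*$. When $\|q^*/D\|\le\delta$, let the outgoing weights of its indicator be the preimages of (7) under the sigmoid. The remaining output weights are arbitrary.

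*Part 3.* Use Step 2 with $V=2$, which takes $O(n^2)$ layers. Since $f_0=1$, the lattice $\mathbb Z^d+\mathbb Zf/D$ has a basis consisting of $f/D$ and the last $n$ unit vectors. If $f$ is $K$-independent, then by (6) the algorithm of Lemma A.7(1) returns a lattice point within $2^{d/2}\zeta\le\delta$ of $\omega$. Its zeroth coordinate gives a good $q$. The algorithm has a Boolean circuit of size $n^{O(1)}$, which we convert to a ReLU network as in part 1. ∎

### Proof of Lemma 3.1 and Proposition 3.2

Split a line into its two parity classes. On each class, the input of the network is an affine function of the free coordinate.

In an LT network, each first-layer neuron changes its value at most once along the class. The output is thus constant on each of at most $w_1+1$ runs. In a ReLU network, a layer of width $w_t$ multiplies the number of affine pieces by at most $w_t+1$, and clipping multiplies it by at most $2\ell+1$. This proves the lemma.

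Under (2), we have $\ell\le k(n+k+2)=2^{O(n)}$. The networks in the first assertion of Proposition 3.2 therefore have resolution at most $n^{(\alpha+o(1))n}$. Theorem 2.4, with $\alpha$ slightly increased, shows that they fail. Together with Theorem 2.5, this gives items 1–3. ∎

### Proof of Proposition 3.3

Use the constants of Appendix A for $\alpha=\frac12$ and $\beta=0$. With probability $1-2^{-\Omega(n)}$, the vector $a$ is typical and $\min_i a_i\ge2^{-n}M$.

A tableau row with fractional basic variable $x_i$ has the form $x_i+\sum_{l\ne i}\pm(a_l/a_i)\bar x_l=y_0$, where $\bar x_l=|x_l-z_l|$ for a vertex $z$. Let $\phi_l$ and $\phi_0$ be the fractional parts of the coefficients and of $y_0$. The two cuts from this row are
$$\sum_{l\ne i}\phi_l\bar x_l\ge\phi_0,\qquad\sum_{l\ne i}\min\Big\{\frac{\phi_l}{\phi_0},\frac{1-\phi_l}{1-\phi_0}\Big\}\bar x_l\ge1.$$
Both hold whenever $\sum_{l\ne i}\|a_l/a_i\|\bar x_l\ge1$.

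By (T4) with $\lambda=1/a_i$, the set $S=\{l:\|a_l/a_i\|>\eta\}$ has more than $\kappa n$ elements. Since $\eta\nu n/16\ge1$, both cuts hold whenever $\sum_{l\in S}\bar x_l\ge\nu n/16$. Now apply Lemma A.4 with $c=\nu/100$. ∎

### Proof of Propositions 3.4 and 3.5

Part 1 of Proposition 3.4 follows from Theorem 2.4, because the resolution is at most $M$. For part 2, the vector $(1,a_1,\dots,a_n)$ is $7d$-independent except with probability $(14d+1)^d/M=n^{-\Omega(n)}$. Lemma A.6 and the Cauchy–Schwarz inequality then give $\theta$ with
$$|\theta|+\sum_{i=1}^n\|\theta a_i-\omega_i\|\le\tfrac17,$$
and Lemma A.5 applies.

For Proposition 3.5 we use Theorem 2.6 of [10]. It implies that if the score on each instance is determined by the signs of $F$ affine functions of the $\ell$ outputs, then the ReLU class with $W$ weights has pseudo-dimension $O(LW\log(U+\ell)+W\log F)$. Our score depends only on the cut, and the cut is determined by the signs of $F=O(nM)$ affine functions of the multipliers. The pseudo-dimension is therefore polynomial in $n$. By Theorem 2.5(3), the class contains a selector with expected score $n^{-\Omega(n)}$. The claim follows from uniform convergence (Theorem 2.3 of [10]). ∎
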